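\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\square$\smallbreak}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\Delta}
\newcommand{\val}{\mathrm{val}}

\title{\LARGE\bf Sharp Fidelity Bounds for Convex Identification\\ of Stable Nonlinear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex upper bounds on simulation error can be minimized over convex sets of stable, linearly parameterized implicit models. The guarantee of Tobenkin, Manchester and Megretski is that the optimal bound vanishes when a model reproduces the data exactly. We extend it to arbitrary data. The square root of the optimal bound is at most the root simulation error of any model in the set, plus a model-dependent weighted distance between its state and the surrogate state. When the state is measured, the bound is within a factor $\gamma$ of the simulation error on a convex set containing every representable model with a quadratic incremental Lyapunov matrix of norm at most $\gamma$. For state-space models, improving either estimate is NP-hard. With longer memory, input-output data suffice to compete with Lur'e systems of any order that start from rest and whose nonlinearities lie in the chosen basis. Up to a truncation term, the factor is then $1/(1-r^2)$, where $r<1$ is the incremental loop gain.
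\end{abstract}

\section{Introduction}

A dynamical model obtained from data is usually judged by running it in open loop and comparing its output with the record. This is so whether the record comes from an experiment or from a large simulation that the model is meant to replace. For models with feedback the resulting cost, the simulation error, is in general nonconvex in the parameters. So is the requirement of stability \cite{Ljung}.

The model class considered here is that of Tobenkin, Manchester and Megretski \cite{TMM}, which developed from \cite{Meg08,Bond,CDC}. The dynamics are written implicitly, and a convex constraint certifies incremental stability. Related constructions have since been given for recurrent networks \cite{REN}.

Two convex objectives are proposed in \cite{TMM}: a Lagrangian relaxation $\hat J_L$ and the cheaper robust identification error (RIE) $\hat J_V$. The main result, \cite[Th.~4]{TMM}, says that $J_{se}\le\hat J_L\le\hat J_V$, where $J_{se}$ is the simulation error, and that the minima are finite. It also says that the minima are zero if some model matches the recorded outputs and surrogate states exactly. It does not compare the identified model with the best one when every model leaves an error.

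Later work established consistency of a modified method from repeated experiments \cite{Noisy} and studied the tightness of a relaxation of equation error \cite{UMee}. For linear models, the multiplier can be adjusted to make the Lagrangian bound exact at one given model \cite{UWMS}. A fast algorithm for the linearized bound was developed in \cite{UM}, where this bound is also compared with the RIE in experiments. We know of no earlier sharp comparison of these relaxations with the global minimum of simulation error.

Approximation factors have been studied in neighbouring problems. The constant $1/\sqrt{1-\rho^2}$ is classical for projected fixed points of a $\rho$-contraction \cite{TVR}, and its square appears below as a special case. Computational limits on error amplification in autoregressive learning are given in \cite{Rohatgi,Jiang}. The latter uses a reduction from Label Cover. The use of such two-prover games for quadratic programs goes back to \cite{BR}.

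The main contribution of this paper is Theorem~\ref{thm:main}, which replaces exact recovery by an estimate valid for all data:
\[
\sqrt{\hat J_L^\star}\le\sqrt{\hat J_S^\star}\le\sqrt{J_{se}(\theta)}+\|x-\tilde x\|_W .
\]
Here $\theta$ is any model of the class, $x$ is its simulated state and $\tilde x$ is the surrogate state. The weight $W$ is the Lyapunov matrix if the model is quadratically stable. In general it depends on the model and on the signal amplitudes, but not on the length of the record. The new bound $\hat J_S$ involves, like the RIE, one low-dimensional supremum per sample. For measured states we also obtain $J_{se}\le\hat J_S\le\gamma J_{se}$ on a convex set $\Theta_\gamma$, whereas the RIE can lose a factor $(2\gamma-1)^2$. Theorems~\ref{thm:hard} and~\ref{thm:trig} show that, for state-space models, neither estimate can be improved in polynomial time unless $\mathrm P=\mathrm{NP}$. By allowing longer memory, Theorem~\ref{thm:lure} removes the need for surrogate states for small-gain Lur'e systems, with a factor independent of their order. All guarantees concern the error on the given record.

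\section{Problem Setup \& Preliminaries}

We write $|v|_W^2=v'Wv$ and $\|z\|_W^2=\sum_{t=0}^T|z_t|_W^2$, omitting $W$ when $W=I$. Semicolons denote vertical stacking, and $\mathbf e_i$ is a standard basis vector. For a possibly singular $Q\ge0$ let
\[
|c|^2_{Q^{-1}}:=\sup_z\{2z'c-|z|_Q^2\}\in[0,\infty],
\]
which is jointly convex in $c$ and $Q$.

The data are inputs $\tilde u_t\in U\subseteq\R^m$, outputs $\tilde y_t\in\R^p$ and surrogate states $\tilde x_t\in\R^n$, for $t=0,\dots,T$. Nothing is assumed about their origin. A model of memory $N$ is a triple $\theta=(e,f,g)$, with $f=(f_1;\dots;f_N)$, that defines
\begin{equation}\label{eq:model}
e(x_t)=\sum_{k=1}^Nf_k(x_{t-k},u_{t-k})\quad(t\ge1),\qquad y_t=g(x_t,u_t).
\end{equation}
The state-space models of \cite{TMM} have $N=1$. Implicit models with longer memory appear in \cite{Meg08,Bond}.

All functions are continuously differentiable in $x$. The function $e$ ranges over a finite-dimensional linear space containing the linear maps. Each $f_k$ ranges over a finite-dimensional linear space $\mathcal F$ closed under left multiplication by matrices. The function $g$ ranges over a finite-dimensional affine space, possibly a single point.

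A simulation uses $u=\tilde u$ and $x_0=\tilde x_0$, and starts \emph{from rest}: terms with negative time index are omitted. Its error is $J_{se}(\theta)=\|y-\tilde y\|^2$. We speak of the \emph{measured case} when $g(x,u)=x$ and $\tilde x=\tilde y$. For $N=1$ this means that the state is measured. For $N>1$ it describes an input-output model.

The Lagrangian relaxation of \cite{TMM}, written for memory $N$, is $\hat J_L(\theta)=\sup\{\Lambda(\theta,x):x_0=\tilde x_0\}$, where
\[
\Lambda(\theta,x)=\sum_{t=0}^T|g(x_t,\tilde u_t)-\tilde y_t|^2-2\sum_{t=1}^T(x_t-\tilde x_t)'\Big(e(x_t)-\sum_kf_k(x_{t-k},\tilde u_{t-k})\Big).
\]
The function $\Lambda$ is convex in $\theta$, and equals $J_{se}(\theta)$ when $x$ is the simulated state.

\begin{definition}
Symmetric matrices $P\in\R^{n\times n}$ and $Q\in\R^{nN\times nN}$ are \emph{admissible} if $Q\ge0$ and
\[
\sum_{t\in\mathbb Z}|(z_{t+1};\dots;z_{t+N})|_Q^2\le\sum_{t\in\mathbb Z}|z_t|_P^2
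\]
for all finitely supported sequences $z$.
\end{definition}

Admissible pairs form a convex cone and have $P\ge0$. By Parseval's identity and the KYP lemma \cite{Rantzer}, the cone is described by a linear matrix inequality (LMI). For $N=1$ one may take $Q=P$. For any $z_1,\dots,z_T$ and $c_t=(c_{1,t};\dots;c_{N,t})$,
\begin{equation}\label{eq:young}
2\sum_{t=1}^Tz_t'\sum_{k=1}^Nc_{k,t-k}\le\sum_{t=1}^T|z_t|_P^2+\sum_{t=1-N}^T|c_t|^2_{Q^{-1}} .
\end{equation}
To see this, extend $z$ by zero, write the left side as $2\sum_t(z_{t+1};\dots;z_{t+N})'c_t$, and use the definition of $|c_t|^2_{Q^{-1}}$.

\section{Convex Parameterization of Models with Bounded Sensitivity}

Given $x_1,x_2\in\R^n$ and $u\in U$, let $\D=x_1-x_2$, and let $\delta e,\delta f,\delta g$ be the corresponding increments of $e,f,g$. Put
\[
\Phi(b)=|\delta f|^2_{Q^{-1}}-2b'\delta e+|b|_P^2,\qquad \sigma=|\delta g|^2+\mu|\D|^2 .
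\]
The constant $\mu$ is fixed and positive, except that $\mu=0$ is allowed in the measured case. Thus $\sigma\ge\bar\mu|\D|^2$ for some $\bar\mu>0$.

\begin{definition}
The set $\Theta$ consists of the models for which some admissible $(P,Q)$ satisfies
\begin{equation}\label{eq:stab}
\Phi(\D)+\sigma\le0\qquad\text{for all }x_1,x_2,u .
\end{equation}
For $W\ge0$, the set $\Theta_W$ consists of those for which some admissible $(P,Q)$ satisfies
\begin{equation}\label{eq:sens}
\Phi(b)+\sigma\le|b-\D|_W^2\qquad\text{for all }x_1,x_2,u\text{ and all }b\in\R^n .
\end{equation}
For a number $\gamma>1$ we write $\Theta_\gamma=\Theta_{\gamma I}$.
\end{definition}

With $N=1$ and $Q=P>0$, condition \eqref{eq:stab} is the stability constraint of \cite{TMM}. Condition \eqref{eq:sens} is new. Multiplying $e,f,P,Q$ by $c\ge1$ preserves \eqref{eq:stab} and leaves the trajectories unchanged.

\begin{thm}\label{thm:stab}
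The sets $\Theta_W\subseteq\Theta$ are convex. Every model in $\Theta$ is well posed, and any two of its solutions with the same input have square-summable differences in $x$ and $y$. If the model is in $\Theta_W$ and both solutions start from rest, then $\sum_{t\ge0}\sigma_t\le|\D_0|_W^2$.
\end{thm}
\begin{pf}
Both conditions are jointly convex in $(\theta,P,Q)$, and $b=\D$ in \eqref{eq:sens} gives \eqref{eq:stab}. By \eqref{eq:stab}, $2\D'\delta e\ge\bar\mu|\D|^2$. So $e$ is continuous and strongly monotone, hence bijective, as in \cite[Th.~1]{TMM}.

Apply \eqref{eq:young} with $z_t=\D_t$ and $c_t=\delta f_t$. By \eqref{eq:model}, its left side is $2\sum_{t=1}^T\D_t'\delta e_t$. Adding \eqref{eq:stab} for $t=1,\dots,T$ gives
\[
\sum_{t=1}^T\sigma_t\le\sum_{t=1-N}^0|\delta f_t|^2_{Q^{-1}} .
\]
The right side is finite by \eqref{eq:stab} and independent of $T$. From rest only the term $t=0$ remains, and \eqref{eq:sens} with $b=0$ bounds it by $|\D_0|_W^2-\sigma_0$.
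\end{pf}

The next theorem shows which models satisfy \eqref{eq:sens}. Its first part uses the representation of \cite[Th.~3]{TMM}.

\begin{thm}\label{thm:cover}
\begin{enumerate}[(a)]
\item Let $a\in\mathcal F$, and suppose the system $x_{t+1}=a(x_t,u_t)$, $y_t=g(x_t,u_t)$ is quadratically stable, in the sense that for some $M>0$
\begin{equation}\label{eq:quad}
|\delta a|_M^2+\sigma\le|\D|_M^2\qquad\text{for all }x_1,x_2,u .
\end{equation}
Then its representation $e(x)=Mx$, $f_1=Ma$, $f_k=0$ for $k>1$, lies in $\Theta_M$.
\item Let $(e,f,g)\in\Theta$ and $R>0$. There are $W$ and an admissible pair with which $(2e,2f,g)$ satisfies the inequality in \eqref{eq:sens} whenever $|x_2|\le R$ and $|b-\D|\le R$. If $e$ is globally Lipschitz, then $(2e,2f,g)\in\Theta_W$ for some $W$.
\end{enumerate}
\end{thm}
\begin{pf}
For (a), take $P=M$ and $Q=\mathrm{diag}(M,0)$. Then
\[
\Phi(b)+\sigma=|\delta a|_M^2+\sigma-2b'M\D+|b|_M^2\le|b-\D|_M^2 .
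\]

For (b), let $(P,Q)$ satisfy \eqref{eq:stab}. Choose $\lambda\in(1,2)$ so close to $1$ that
\[
\kappa:=(2/\lambda-1)\bar\mu-2(\lambda-1/\lambda)\|P\|>0 .
\]
Let $\Phi_2$ denote $\Phi$ formed with $(2e,2f)$ and $(2\lambda P,2\lambda Q)$. Put $k=b-\D$ and $\epsilon=1-1/\lambda$. Bounding $|\delta f|^2_{Q^{-1}}$ by \eqref{eq:stab} gives
\[
\Phi_2(b)+\sigma\le-4(\epsilon\D+k)'\delta e-\kappa|\D|^2+4\lambda k'P\D+2\lambda|k|_P^2 .
\]
Let $x_3=x_2-k/\epsilon$. Monotonicity of $e$ between $x_1$ and $x_3$ gives
\[
-(\epsilon\D+k)'\delta e\le(\epsilon\D+k)'(e(x_2)-e(x_3))\le l\,|\epsilon\D+k|\,|k|/\epsilon,
\]
where $l$ is a Lipschitz constant of $e$ on the ball of radius $R+R/\epsilon$. Hence
\[
\Phi_2(b)+\sigma\le-\kappa|\D|^2+C|k||\D|+C|k|^2\le\big(C+C^2/(4\kappa)\big)|k|^2 .
\]
The constant $C$ depends on $R$ only through $l$, which proves both claims.
\end{pf}

\begin{remark}\label{rem:gram}
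For a stable linear system and $N=1$, Theorems~\ref{thm:stab} and~\ref{thm:cover} show that the least possible $W$ is the Gramian $\sum_{k\ge0}(A^k)'(C'C+\mu I)A^k$.

In the measured case with $\mu=0$, suppose $|\delta a|_{M_0}\le\rho|\D|_{M_0}$, where $\rho<1$ and $I\le M_0\le\kappa I$. Then \eqref{eq:quad} holds with $M=I+\rho^2M_0/(1-\rho^2)$. So the system belongs to $\Theta_\gamma$ for $\gamma=1+\kappa\rho^2/(1-\rho^2)$. The metric $M_0$ need not be known.
\end{remark}

\section{Convex Two-Sided Bounds for Simulation Error}

The RIE measures deviations from the surrogate state. We introduce free offsets, so that deviations can instead be measured from an unknown trajectory. For $t=0,\dots,T$ let $s_t=(s_{1,t};\dots;s_{N,t})\in\R^{nN}$, and put $\bar s_t=\sum_ks_{k,t-k}$, again omitting negative times. Define
\begin{equation}\label{eq:S}
\mathcal S_t=\sup_{\xi\in\R^n}\Big\{|f(\xi,\tilde u_t)-s_t|^2_{Q^{-1}}-2(\xi-\tilde x_t)'(e(\xi)-\bar s_t)+|\xi-\tilde x_t|_P^2+|g(\xi,\tilde u_t)-\tilde y_t|^2\Big\},
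\end{equation}
except that $\xi=\tilde x_0$ is fixed when $t=0$. Let $\hat J_S(\theta)$ be the infimum of $\sum_{t=0}^T\mathcal S_t$ over $s$ and admissible $(P,Q)$. Each $\mathcal S_t$ is jointly convex in $(\theta,P,Q,s)$, so $\hat J_S$ is convex.

For $N=1$ and $Q=P>0$, the choice $s_t=e(\tilde x_{t+1})$ turns \eqref{eq:S} into the $t$-th term of the RIE $\hat J_V$ of \cite{TMM}. The term $t=0$ is no larger than its counterpart. As in \cite{TMM}, this choice uses one further sample $\tilde x_{T+1}$.

\begin{prob}\label{prob}
Given the data and the basis functions, compute $\hat J_S^\star=\inf_{\theta\in\Theta}\hat J_S(\theta)$.
\end{prob}

Define $\hat J_L^\star$ likewise. For models affine in $x$ and finite $U$, Problem~\ref{prob} is a semidefinite program of polynomial size, by Schur complements. Other models are treated in Section~\ref{sec:complexity}. We can now state the main result.

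\begin{thm}\label{thm:main}
The following hold for every data set.
\begin{enumerate}[(a)]
\item For all $\theta\in\Theta$, $J_{se}(\theta)\le\hat J_L(\theta)\le\hat J_S(\theta)$. If $N=1$, then $\hat J_S(\theta)\le\hat J_V$ for every $P>0$.
\item If $\theta\in\Theta_W$ has simulated state $x$, then
\begin{equation}\label{eq:oracle}
\sqrt{\hat J_S^\star}\le\sqrt{J_{se}(\theta)}+\|x-\tilde x\|_W .
\end{equation}
For every $\theta\in\Theta$ and $R>0$ there is a $W$, independent of $T$ and of the data, such that \eqref{eq:oracle} holds whenever $|x_t|\le R$ and $|x_t-\tilde x_t|\le R$ for all $t$.
\item In the measured case,
\begin{equation}\label{eq:ratio}
J_{se}(\theta)\le\hat J_S(\theta)\le\gamma J_{se}(\theta)\qquad\text{for all }\theta\in\Theta_\gamma .
\end{equation}
\end{enumerate}
\end{thm}
\begin{pf}
(a) The first inequality follows by evaluating $\Lambda$ at the simulated state. For the second, take any sequence $x$ with $x_0=\tilde x_0$. Put $z_t=x_t-\tilde x_t$ and $c_t=f(x_t,\tilde u_t)-s_t$, with $c_t=0$ for $t<0$. Then
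\[
\Lambda(\theta,x)=\sum_{t=0}^T|g(x_t,\tilde u_t)-\tilde y_t|^2-2\sum_{t=1}^Tz_t'(e(x_t)-\bar s_t)+2\sum_{t=1}^Tz_t'\sum_kc_{k,t-k}.
\]
By \eqref{eq:young} this is at most $\sum_t\mathcal S_t$. The comparison with $\hat J_V$ follows from the choice of $s$ described above.

(b) Let $d_t=x_t-\tilde x_t$ and $\eta_t=y_t-\tilde y_t$, and let $(P,Q)$ satisfy \eqref{eq:sens}. For $c>1$, evaluate \eqref{eq:S} at the model $(ce,cf,g)\in\Theta$, with the pair $(cP,cQ)$ and offsets $s_t=cf(x_t,\tilde u_t)$. By \eqref{eq:model}, $\bar s_t=ce(x_t)$ for $t\ge1$.

Take increments between $\xi$ and $x_t$, so that $\xi-\tilde x_t=\D+d_t$. The expression inside \eqref{eq:S} is
\[
c\,\Phi(\D+d_t)+|\delta g+\eta_t|^2\le c|d_t|_W^2-c|\delta g|^2+|\delta g+\eta_t|^2\le c|d_t|_W^2+\frac c{c-1}|\eta_t|^2 .
\]
Also $\mathcal S_0=|\eta_0|^2$. Therefore
\[
\hat J_S^\star\le c\|d\|_W^2+\frac c{c-1}J_{se}(\theta),
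\]
and the infimum over $c>1$ is the square of the right side of \eqref{eq:oracle}. We used \eqref{eq:sens} only with $x_2=x_t$ and $b-\D=d_t$. The second claim therefore follows by applying the argument to the model $(2e,2f,g)$ of Theorem~\ref{thm:cover}(b).

(c) Let $\lambda=1-1/\gamma$. Evaluate \eqref{eq:S} at $\theta$ itself, with the pair $(\lambda P,\lambda Q)$ and $s_t=f(x_t,\tilde u_t)$. Put $z=\xi-\tilde x_t$ and $\D=\xi-x_t$. Since $\sigma\ge|\D|^2$, the expression inside \eqref{eq:S} is
\[
\frac1\lambda\Phi(\lambda z)+|z|^2\le\frac1\lambda\big(\gamma|\lambda z-\D|^2-|\D|^2\big)+|z|^2=\gamma|z-\D|^2=\gamma|x_t-\tilde x_t|^2 .
\]
The middle equality uses $\gamma\lambda+1=\gamma$ and $(\gamma-1)/\lambda=\gamma$. Since $\mathcal S_0=0$, summing over $t$ proves \eqref{eq:ratio}.
\end{pf}

\begin{remark}
By (a), the model returned by Problem~\ref{prob} obeys the same estimates as $\hat J_S^\star$, up to the optimization tolerance. Taking $x=\tilde x$ and $y=\tilde y$ in (b) recovers the exactness statement of \cite[Th.~4]{TMM}. The proof only rescales a given certificate, so it also applies to the original relaxation $\hat J_L$ with $Q=P>0$.

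Part (c) gives, in addition, a certified lower bound for the nonconvex problem: $\inf_{\Theta_\gamma}J_{se}\ge\gamma^{-1}\inf_{\Theta_\gamma}\hat J_S$.
\end{remark}

\section{Contracting Models and Input-Output Data}

\subsection{Contraction Condition and Linearized Simulation Error}

Like \eqref{eq:stab}, condition \eqref{eq:sens} has a differential form. Let $e_x,f_x,g_x$ denote the Jacobians with respect to $x$.

\begin{thm}\label{thm:lmi}
Condition \eqref{eq:sens} holds if and only if, for all $x$ and $u$,
\[
\begin{bmatrix}W-\mu I&(W-e_x)'&f_x'&g_x'\\W-e_x&W-P&0&0\\f_x&0&Q&0\\g_x&0&0&I\end{bmatrix}\ge0 .
\]
\end{thm}
\begin{pf}
Evaluate the quadratic form at $(\D;-b;-z;-y)$ and minimize over $z$ and $y$. The result is \eqref{eq:sens} with $e_x\D$, $f_x\D$, $g_x\D$ in place of the increments. Averaging the LMI along the segment from $x_2$ to $x_1$ therefore gives \eqref{eq:sens}. Conversely, write out the supremum over $z$ in \eqref{eq:sens}, scale $(\D,b,z)$ by $h$, divide by $h^2$ and let $h\to0$.
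\end{pf}

Let $N=1$ and linearize a model in $\Theta_W$ along the data. By Theorem~\ref{thm:lmi}, the resulting time-varying affine model satisfies \eqref{eq:sens} at each time, with the same $(P,Q)$. Its simulation error and Lagrangian bound are the quantities $J^0$ and $\hat J_L^0$ of \cite{TMM}. The proof of Theorem~\ref{thm:main} uses \eqref{eq:sens} one sample at a time, so it applies to this model. In the measured case, $J^0\le\hat J_L^0\le\gamma J^0$ on $\Theta_\gamma$. This is a guarantee for the objective minimized in \cite{UM}.

\subsection{Lur'e Systems without Surrogate States}

For $N=1$, a lightly damped system has large $\gamma$ even if it is nearly linear. Longer memory removes this dependence, and also the need for state estimates. Consider
\begin{equation}\label{eq:lure}
y_0=\tilde y_0,\qquad y_t=\sum_{k=1}^t\big(G_k\phi(y_{t-k},u_{t-k})+H_k\psi(u_{t-k})\big),
\end{equation}
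where $\phi$ is $1$-Lipschitz in $y$ and $\sum_k\|G_k\|<\infty$. The linear part may have any order, and its state is not observed. The incremental loop gain is
\[
r=\sup_\omega\Big\|\sum_kG_k\,\mathrm e^{-\mathrm ik\omega}\Big\|.
\]
After a loop transformation, $r<1$ is the incremental circle criterion \cite{Zames}. We treat each map $G_k\phi+H_k\psi$ as one unknown, as in overparameterization methods for Hammerstein models \cite{Bai}.

\begin{thm}\label{thm:lure}
Consider Problem~\ref{prob} in the measured case with $\mu=0$, so that only $\tilde u$ and $\tilde y$ are used. Let \eqref{eq:lure} be any system with $G_k\phi+H_k\psi\in\mathcal F$ for $k\le N$ and
\[
r_N:=r+\sum_{k>N}\|G_k\|<1 .
\]
Let $J$ be its simulation error. Let $\tau_N$ be the norm of the signal formed by the terms $k>N$ of \eqref{eq:lure} along its simulation. Then
\[
\sqrt{\hat J_S^\star}\le\frac1{\sqrt{1-r_N^2}}\Big(\sqrt J+\frac{\tau_N}{1-r_N}\Big).
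\]
\end{thm}
\begin{pf}
Take $\rho\in(r_N,1)$ and $\gamma=1/(1-\rho^2)$. With $\mathbf G=(G_1;\dots;G_N)$, choose
\[
e(x)=\gamma x,\qquad f_k=\gamma(G_k\phi+H_k\psi),\qquad P=\gamma I,\qquad Q=\gamma\rho^{-2}\mathbf G\mathbf G' .
\]
The truncated filter has gain at most $\rho$, so $(P,Q)$ is admissible by Parseval's identity. Moreover
\[
|\delta f|^2_{Q^{-1}}=\sup_z\{2\gamma(\mathbf G'z)'\delta\phi-\gamma\rho^{-2}|\mathbf G'z|^2\}\le\gamma\rho^2|\D|^2 .
\]
Since $\gamma\rho^2+1=\gamma$, we get $\Phi(b)+|\D|^2\le\gamma|b-\D|^2$. So the truncated system lies in $\Theta_\gamma$.

Let $y^N$ be its output. Subtracting the two recursions gives $\|y-y^N\|\le\rho\|y-y^N\|+\tau_N$. By \eqref{eq:ratio},
\[
\sqrt{\hat J_S^\star}\le\sqrt\gamma\,\|y^N-\tilde y\|\le\sqrt\gamma\Big(\sqrt J+\frac{\tau_N}{1-\rho}\Big).
\]
Let $\rho$ decrease to $r_N$.
\end{pf}

Problem~\ref{prob} uses no knowledge of $G$, $H$, $\phi$, $\psi$ or $r$ beyond the space $\mathcal F$. If $G_k$ and $H_k$ decay exponentially in $k$, then $\tau_N$ and $r_N-r$ decay exponentially in $N$. The suprema in \eqref{eq:S} involve only $p$ variables, however large $N$ is.

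\section{Computational Complexity of Fidelity Bounds}\label{sec:complexity}

\subsection{Attaining the Bounds by Simulation}

The suprema defining $\hat J_L$ and $\hat J_S$ may be hard to evaluate, but a model meeting the bounds can be found without evaluating them. The method follows the round-or-cut principle \cite{Carr}, with the volume argument used in \cite{NOR}. Its cuts correlate the simulation error with simulated regressors, as in the output-error recursion of \cite{Landau}.

\begin{thm}\label{thm:alg}
Let $\mathcal K\subset\R^q$ be a compact convex set of parameters of well-posed models, with a separation oracle. Suppose it contains a ball of radius $R_0$ and lies in a known ball of radius $R_1$. Suppose $|\nabla_\theta\Lambda(\theta,x)|\le Z$ whenever $\theta\in\mathcal K$ and $x$ is its simulated state. For $\delta>0$ let $\alpha=\min\{1/2,\delta/(2R_1Z)\}$.

Then $O(q^2\log(R_1/(\alpha R_0)))$ oracle calls and simulations suffice to find $\hat\theta\in\mathcal K$ with
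\[
J_{se}(\hat\theta)\le\inf_{\mathcal K}\hat J_L+\delta .
\]
\end{thm}
\begin{pf}
Run the ellipsoid method. At a center outside $\mathcal K$, cut with the oracle. At a center $\theta_i\in\mathcal K$, compute its simulated state $x^i$ and $\zeta_i=\nabla_\theta\Lambda(\theta_i,x^i)$. Keep the half-space $\zeta_i'(\theta-\theta_i)\le0$, stopping if $\zeta_i=0$. Return the feasible center with least $J_{se}$.

Fix $\theta\in\mathcal K$. After the stated number of steps, the ellipsoid has smaller volume than $\theta+\alpha(\mathcal K-\theta)\subseteq\mathcal K$. Some point of this set was therefore discarded, necessarily at a feasible center $\theta_i$. Hence $\zeta_i'(\theta-\theta_i)\ge-2\alpha R_1Z\ge-\delta$. This also holds if the method stops with $\zeta_i=0$. By convexity,
\[
J_{se}(\theta_i)=\Lambda(\theta_i,x^i)\le\Lambda(\theta,x^i)+\delta\le\hat J_L(\theta)+\delta .
\]
\end{pf}

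In the measured case, any such $\mathcal K\subseteq\Theta_\gamma$ thus yields a stable model with $J_{se}\le\gamma\min_{\mathcal K}J_{se}+\delta$. Such sets can be obtained, for example, from sum-of-squares certificates for Theorem~\ref{thm:lmi}. The inequality $\Lambda(\theta,x)\le\hat J_L(\theta)$ holds for every $x$ with $x_0=\tilde x_0$, so approximate simulations suffice. Rounding in the ellipsoid method is handled as in \cite{GLS}.

\subsection{Optimality of the Constants}

A \emph{Label Cover} instance is a bipartite graph on $V_1\cup V_2$, with a map $\pi_{ij}:\Sigma_1\to\Sigma_2$ for each edge $i\sim j$. Its value $\val$ is the largest fraction of edges on which a labeling satisfies $\pi_{ij}(\text{label of }i)=\text{label of }j$.

We use the following known result \cite{ALMSS,Raz,Feige}. For every $\epsilon>0$ it is NP-hard to distinguish $\val=1$ from $\val\le\epsilon$, even for biregular graphs whose degrees and alphabet sizes are constants depending on $\epsilon$.

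Let $\nu=|V_2|$, and let $d$ be the degree of the vertices in $V_2$. Let $\mathcal B$ be the set of $\alpha=(\alpha_i)_{i\in V_1}$ with $\alpha_i\in\R^{\Sigma_1}$ and $\|\alpha_i\|_1\le1$. Define
\[
(\Pi\alpha)_{j,l}=\frac1d\sum_{i\sim j}\ \sum_{k:\,\pi_{ij}(k)=l}\alpha_{i,k},\qquad j\in V_2,\ l\in\Sigma_2 .
\]

\begin{lem}\label{lem:lc}
On $\mathcal B$, $|\Pi\alpha|^2\le\nu\cdot\val$. If $\val=1$, there is $\alpha^\circ\in\mathcal B$ for which every block $(\Pi\alpha^\circ)_j$ is a standard basis vector.
\end{lem}
\begin{pf}
The maximum of $|\Pi\alpha|^2$ occurs at an extreme point, and making all signs positive does not decrease it. So we may assume that $\alpha$ encodes a labeling of $V_1$. Each block $(\Pi\alpha)_j$ is then a probability vector, whose squared norm is at most its largest entry. That entry is the fraction of edges at $j$ satisfied by the best label for $j$. Summing over $j$ gives the bound. A labeling satisfying all edges gives $\alpha^\circ$.
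\end{pf}

The first lower bound concerns first-order parameter-varying models,
\begin{equation}\label{eq:lpv}
x_{t+1}=(\alpha'w_t)x_t+\beta'v_t,\qquad y_t=\chi_tx_t ,
\end{equation}
with input $u=(w,v,\chi)$ and unknown vectors $\alpha,\beta$. We take $e$ linear, $N=1$, and $U$ equal to the set of recorded inputs. Problem~\ref{prob} is then a semidefinite program of polynomial size. Call a model \emph{nonexpansive} if $|\alpha'\tilde w_t|\le1$ for all $t$. Every model in $\Theta$ is nonexpansive, by Theorem~\ref{thm:stab} with a constant input.

\begin{thm}\label{thm:hard}
For the models \eqref{eq:lpv}, given a rational record and a rational $\tau>0$, the following distinctions are NP-hard.
\begin{enumerate}[(a)]
\item Fix a rational $k\ge0$ and $\eta\in(0,1)$. Let $W=1$, with a suitable $\mu>0$ depending on $k$ and $\eta$. Either some $\theta\in\Theta_W$ has
\[
J_{se}\le(k+\eta)^2\tau\quad\text{and}\quad\|x-\tilde x\|_W^2\le(1+\eta)^2\tau,
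\]
or every nonexpansive model has $J_{se}\ge(k+1-\eta)^2\tau$.
\item Fix a rational $\rho\in(0,1)$ and $\gamma'<\gamma=1/(1-\rho^2)$. Take the measured case, $\chi\equiv1$, with $\mu=0$. Either some $\theta\in\Theta_\gamma$ has $J_{se}\le\tau$, or every nonexpansive model has $J_{se}>\gamma'\tau$.
\end{enumerate}
\end{thm}
\begin{pf}
Pad $\Sigma_2$ to a size that is a power of two, and let $h_l$ be the rows of a Hadamard matrix of that size. For each $\iota=(j,l)$, define $w_\iota$ by $w_\iota'\alpha=h_l'(\Pi\alpha)_j$, and write $a_\iota=w_\iota'\alpha$. By orthogonality of the $h_l$ and Lemma~\ref{lem:lc}, the mean of $a_\iota^2$ is at most $\val$ on $\mathcal B$. If $\val=1$, then $a_\iota=\pm1$ at $\alpha^\circ$.

Both records begin with samples in which $\tilde x$, $\tilde y$ and $\tilde v$ vanish, while $\tilde w$ runs through all sign vectors supported on one block $\alpha_i$. We take $\tilde\chi=0$ on these samples in (a). They cause no error, and they force $\alpha\in\mathcal B$ for nonexpansive models. One segment follows for each $\iota$.

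(a) Fix a small rational $\epsilon>0$ and put $\mu=\epsilon^2$. Segment $\iota$ has the three inputs
\[
(0,\mathbf e_\iota,0),\qquad(w_\iota,0,\epsilon),\qquad(0,0,1-\epsilon).
\]
The model states at these times are $0,\beta_\iota,a_\iota\beta_\iota$. Record $\tilde x=0,0,1$ and $\tilde y=0,0,k+1$, and let $\tau$ be the number of segments.

If $\val=1$, take $\alpha=(1-\epsilon)\alpha^\circ$ and $\beta_\iota=1/a_\iota$. Condition \eqref{eq:quad} holds with $M=1$, because $(1-\epsilon)^2+2\epsilon^2\le1$. Each segment contributes $(k+\epsilon)^2+\epsilon^2/(1-\epsilon)^2$ to $J_{se}$, and $1/(1-\epsilon)^2$ to $\|x-\tilde x\|_W^2$.

For any model, the segment contributes at least
\[
\epsilon^2\beta_\iota^2+(k+1)^2-2(k+1)|a_\iota\beta_\iota|\ge(k+1)^2(1-a_\iota^2/\epsilon^2)
\]
to $J_{se}$. If $\val\le\epsilon^3$, every nonexpansive model therefore has $J_{se}\ge(k+1)^2(1-\epsilon)\tau$. Taking $\epsilon$ small proves (a).

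(b) Add one coordinate $\alpha_0$, selected by a unit vector $w_0$. Fix an integer $h\ge2$ and let $H=\sum_{i<h}\rho^{2i}$. In segment $\iota$, the pair $(w,v)$ is first $(0,\mathbf e_\iota)$, then $(w_\iota,0)$, and then $(w_0,0)$ repeated $h-1$ times. Record the resulting states as $0,1,\rho,\dots,\rho^{h-1}$. The error on the segment is
\[
\beta_\iota^2+\sum_{i<h}(\alpha_0^ia_\iota\beta_\iota-\rho^i)^2 .
\]
If $\val=1$, take $\alpha=\rho\alpha^\circ$ and $\alpha_0=\rho$. Then \eqref{eq:quad} holds with $M=\gamma$. The best $\beta_\iota$ gives error $H/(1+\rho^2H)$ on each segment, and we let $\tau$ be the total.

For a nonexpansive model, $|\alpha_0|\le1$, so the error is at least
\[
\beta_\iota^2+H-\frac{2|a_\iota\beta_\iota|}{1-\rho}\ge H-\frac{a_\iota^2}{(1-\rho)^2}.
\]
If $\val\le\epsilon$, then $J_{se}/\tau\ge(1+\rho^2H)(1-\epsilon/(1-\rho)^2)$. This tends to $\gamma$ as $h\to\infty$ and $\epsilon\to0$.
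\end{pf}

Part (a) shows that the sum in \eqref{eq:oracle} is optimal for every ratio of its two terms. In particular, the coefficient of $\|x-\tilde x\|_W$ cannot be reduced, even if the coefficient of $\sqrt{J_{se}}$ is increased arbitrarily.

The factor $\gamma$ cannot be improved by giving up stability either. Let $\mathcal T_D$ consist of the models
\[
x_{t+1}=p(x_t)+Ax_t+Bu_t,\qquad y_t=x_t,
\]
of any dimension, where $p$ is a vector of $1$-periodic trigonometric polynomials of total degree at most $D$. Take $U=\R^m$ and $\mu=0$.

For fixed $D$, apply Theorem~\ref{thm:alg} with $e(x)=Ex$, $I\le E=E'\le\gamma I$, and a ball of coefficients for $f$. Trajectories are at most exponentially large, so the method runs in polynomial time. Up to an additive $\delta$, it returns a model of $\mathcal T_D$ within a factor $\gamma$ of every model that satisfies \eqref{eq:quad} with $M\le\gamma I$ and has coefficients in a prescribed ball. The returned model is not certified to be stable.

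\begin{thm}\label{thm:trig}
For all $1<\gamma'<\gamma$ there is a $D$ for which the following distinction is NP-hard, given a rational record with $\tilde x=\tilde y$ and a rational $\tau>0$. Either some model in $\mathcal T_D$, with polynomially bounded coefficients, satisfies \eqref{eq:quad} with $M\le\gamma I$ and has $J_{se}\le\tau$; or every model in $\mathcal T_D$, stable or not, has $J_{se}>\gamma'\tau$.
\end{thm}
\begin{pf}
Choose a rational $\kappa>0$ with $\gamma'<1+\kappa^2\le\gamma$, and a small rational $\epsilon>0$. Take a Label Cover instance with $\val=1$ or $\val\le\epsilon^2$. By taking disjoint copies, assume that $R=\sqrt\nu/2$ is rational and at least $1$.

\emph{The nonlinearity.} For $v\in\R^{V_2\times\Sigma_2}$, let $\langle v\rangle$ be the vector of distances from its entries to the nearest integer. Put
\[
\phi_0(v)=\nu^{-1/2}\max_{\alpha\in\mathcal B}(\Pi\alpha)'\langle v\rangle .
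\]
By Lemma~\ref{lem:lc}, $\phi_0$ has Lipschitz constant at most $\sqrt{\val}$. If $\val=1$, the point $v^\circ=\Pi\alpha^\circ/2$ has $\phi_0(v^\circ)=|v^\circ|=R$. The maximum splits over $i\in V_1$, so $\phi_0$ is a sum of periodic functions, each of a bounded number of variables.

Convolve $\phi_0$ with a Fej\'er kernel in each variable. This does not increase the Lipschitz constant. It changes $\phi_0$ by at most $(\nu|\Sigma_2|m_2)^{1/2}$, where $m_2$ is the second moment of the kernel on $[-1/2,1/2]$. For a kernel order depending only on $\epsilon$, this is at most $\epsilon R/2$.

Subtracting the value at $0$ gives a trigonometric polynomial $\phi$ of degree at most some $D=D(\epsilon)$. It satisfies $\phi(0)=0$ and, if $\val=1$, $|\phi(v^\circ)-R|\le\epsilon R$. By quadrature in bounded dimension, it can be evaluated to inverse-polynomial accuracy in polynomial time. For $x=(\xi;v)\in\R^n$ put $a_0(x)=(\kappa\phi(v);0)$. Note that $a_0(a_0(x))=0$.

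\emph{An interpolation bound.} Let $\mathcal Z$ be the set of points with at most $D$ nonzero coordinates, all in $\{0,1,\dots,2D+1\}/(2D+1)$. It has polynomial size. For $q(x)=p(x)+Ax$ as in $\mathcal T_D$, write $\|q\|=|q(0)|+\mathrm{Lip}(q)$. We claim that
\begin{equation}\label{eq:interp}
\|q\|\le C\max_{\mathcal Z}|q|,\qquad C=C_Dn^D ,
\end{equation}
where $C_D$ depends only on $D$. Let $m_0$ be the maximum. The columns $q(\mathbf e_i)-q(0)$ of $A$ have norm at most $2m_0$. Hence $|p|\le(2D+1)m_0$ on $\mathcal Z$.

Let $x_S$ denote $x$ with the coordinates outside $S$ set to zero. For $|S|\le D$, the discrete Fourier transform bounds the coefficients of $x\mapsto p(x_S)$ by $(2D+1)m_0$. Each monomial involves at most $D$ variables, so M\"obius inversion gives
\[
p(x)=\sum_{|S|\le D}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}p(x_{S'}).
\]
This proves \eqref{eq:interp}.

\emph{The record.} Let $u=(u^0;u^1)\in\R\times\R^n$, and put
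\[
Y=R(1+\kappa^2)/\kappa,\qquad\delta=\epsilon/(C(3+\kappa)).
\]
The first inputs are $(1;0),0,0$. The first states are $\tilde x_0=\tilde x_1=0$, $\tilde x_2=(Y;0)$ and $\tilde x_3=0$.

Then follow $\lceil Y^2/\delta^2\rceil$ identical passes. In each pass, for every $z\in\mathcal Z$, the inputs are $(0;z),0,0$ and the resulting states are recorded as $z,a_0(z),0$. The values $a_0(z)$ are rounded to rationals, each within $\delta$, with total squared error at most $\epsilon$. The record has polynomial length.

\emph{The case $\val=1$.} The model $x_{t+1}=a_0(x_t)+(0;v^\circ)u_t^0+u_t^1$ satisfies \eqref{eq:quad} with $M=\mathrm{diag}(1,\gamma I)$. Its error is at most
\[
\tau:=R^2\big(1+(1/\kappa+\kappa\epsilon)^2+\epsilon\big).
\]

\emph{The case $\val\le\epsilon^2$.} Let $x_{t+1}=a(x_t,u_t)$ be any model in $\mathcal T_D$ with $J_{se}\le Y^2$, and put $q=a(\cdot,0)-a_0$. Some pass has squared error at most $\delta^2$. For each $z\in\mathcal Z$, that pass contains a time $t$ with
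\[
\tilde u_t=0,\qquad|x_t-z|\le\delta,\qquad|x_{t+1}-a_0(z)|\le2\delta .
\]
Thus $|q(x_t)|\le(2+\kappa)\delta$, and $|q(z)|\le(2+\kappa+\|q\|)\delta$. By \eqref{eq:interp} and the choice of $\delta$, $\|q\|\le\epsilon$. Since $|x_1|\le Y$ and $Y\ge1$,
\[
|x_2|=|a_0(x_1)+q(x_1)|\le(\kappa+2)\epsilon Y .
\]
So every model has $J_{se}\ge(1-(\kappa+2)\epsilon)^2Y^2$. The ratio of this quantity to $\tau$ tends to $1+\kappa^2>\gamma'$ as $\epsilon\to0$.
\end{pf}

\section{Examples and Discussion}

The following examples use linear models with $N=1$. They need no complexity assumption.

\subsection{Sharpness at Every Stable Linear System}

Let $\tilde u$ be a unit impulse and let $\tilde x_0=\tilde x_1=0$. At the sequence $x=0$, every multiplier term of $\Lambda$ vanishes, for every linear model. Hence $\hat J_L^\star\ge\sum_{t=1}^T|\tilde y_t|^2$.

Take any stable $(A,B,C)$ with one input, with $W$ as in Remark~\ref{rem:gram}, and any $k\ge0$. Set $\tilde x_t=A^{t-1}B$ for $t\ge2$. Set $\tilde y_0=0$ and $\tilde y_t=(k+1)CA^{t-1}B$ for $t\ge1$. Let $W_0$ be the value of $W$ at $\mu=0$. As $T\to\infty$ and $\mu\to0$, the two terms on the right of \eqref{eq:oracle} tend to $k|B|_{W_0}$ and $|B|_{W_0}$. The lower bound on $\sqrt{\hat J_L^\star}$ tends to their sum.

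In the measured case with $\mu=0$, take any stable $A\ne0$. Let $\gamma=\|W\|$, and let $B$ be a unit eigenvector of $W$ for $\gamma$. Set $\tilde x_t=\frac\gamma{\gamma-1}A^{t-1}B$ for $t\ge2$. The error of $(A,B)$ tends to $\gamma/(\gamma-1)$, and the lower bound on $\hat J_L^\star$ tends to $\gamma^2/(\gamma-1)$. The ratio is $\gamma$.

\subsection{Other Convex Upper Bounds}

In the measured case with $\mu=0$, consider $\xi_{t+1}=\alpha v_t$, $v_{t+1}=\beta u_t$. For $\alpha^2\le\gamma-1$ these models lie in $\Theta_\gamma$ with the common matrix $M=\mathrm{diag}(1,\gamma)$. Their implicit coefficients are therefore affine in $(\alpha,\beta)$.

With an impulse input, $T=2$, $\tilde x_0=\tilde x_1=0$ and $\tilde x_2=(1;0)$, the error is $\beta^2+(\alpha\beta-1)^2$. It equals $1/\gamma$ at the two points $\pm\sqrt{\gamma-1}\,(1,1/\gamma)$, and $1$ at their midpoint. Any convex upper bound is thus at least $1$ at one of the two points. No convex function satisfies \eqref{eq:ratio} with a smaller factor.

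\subsection{Comparison with the Robust Identification Error}

Consider scalar models $Ex_{t+1}=E(ax_t+\beta_1u_t^1+\beta_2u_t^2)$ in the measured case with $\mu=0$. Let $\varepsilon_t=\tilde x_{t+1}-a\tilde x_t-\beta'\tilde u_t$. By homogeneity, $\hat J_V=k(a,E,P)\sum_t\varepsilon_t^2$, where $k\ge E^2/P\ge2E-P\ge1$ by \eqref{eq:stab}. So any minimizer chooses $\beta$ by least squares.

Fix $\rho\in(0,1)$ and $\gamma=1/(1-\rho^2)$. Let $S$ be the $h\times h$ lower shift matrix. Let $\sigma_\pm$ be the extreme singular values of $I-\rho S$, with orthonormal right singular vectors $v_\pm$. Take $T=h+2$, $\tilde x_0=0$, and
\[
(\tilde x_1;\dots;\tilde x_h)=\sigma_+v_+-\sigma_-v_-,\qquad(\tilde u^1_0;\dots;\tilde u^1_{h-1})=(I-\rho S)(\sigma_-v_++\sigma_+v_-).
\]
Let $\tilde u^2_h=1$, let all other inputs be zero, and let $\tilde x_t=R\rho^{t-h-1}$ for $t>h$.

The model $(a,\beta_1,\beta_2)=(\rho,0,R)$ is represented in $\Theta_\gamma$ and has error $J=\sigma_+^2+\sigma_-^2$. Its RIE with $E=P=2\gamma$ is finite and independent of $R$. For minimizers of the RIE, $|\varepsilon_{h+1}|=|\rho-a|R$ therefore stays bounded as $R\to\infty$. Hence
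\[
a\to\rho,\qquad\beta_1\to\beta^*:=\frac{\sigma_+^2-\sigma_-^2}{2\sigma_+\sigma_-},
\]
and their simulation error on the first $h$ samples tends to $(1+\beta^{*2})J$.

Testing $I-\rho S$ on constant and alternating vectors shows that $\sigma_\pm\to1\pm\rho$ as $h\to\infty$. Thus $1+\beta^{*2}\to(2\gamma-1)^2$. Minimizing the RIE can lose a factor arbitrarily close to $(2\gamma-1)^2$, whereas Problem~\ref{prob} loses at most $\gamma$. The same example applies to least-squares equation error.

\medskip
Several questions remain. The lower bounds concern $N=1$ and growing input or state dimension. They do not determine the best polynomial-time factor for unstructured linear time-invariant models, or for the long-memory models of Theorem~\ref{thm:lure}. For nonlinear $e$, the weight supplied by Theorem~\ref{thm:cover}(b) is not claimed to be the least possible. Finally, a polynomial-time guarantee of a \emph{certified} stable model requires a tractable subset of $\Theta$, and is then relative to that subset.

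\end{document}
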